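# A Superpolynomial Lower Bound for Sample Average Approximation of Stationary Points under a Random Linear Tilt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu (2010) proved that sample average approximation (SAA) of a stochastic variational inequality converges exponentially fast, with an exponent that is not explicit. We ask how good the exponent is for stationary points of a stochastic program whose objective is tilted by a typical linear term. In every dimension $n\ge2$ we construct one $C^2$ program on a cube, with Gaussian noise, for which the probability of a spurious SAA local minimizer, averaged over the tilt, is at least $\exp(-C\sqrt{\log N})$ at every sample size $N\ge2$. No estimator of the whole stationary set avoids this bound. For $n=2$, a compact convex feasible set, Lipschitz gradients and iid sub-Gaussian noise, we prove the upper bound $C\exp(-c(\log N)^{1/9})$. Thus in the plane the sample size is superpolynomial, but quasi-polynomial, in the inverse of the average failure probability.

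*Keywords*: Sample average approximation; stochastic variational inequality; stationary point; lower bound; gradient range.

## 1. Introduction

We consider the stochastic program
$$\min_{x\in X}\ \hat f(x)-b^Tx,\qquad \hat f(x):=\mathbb E[f(x,\xi)],$$
where $X\subset[-1,1]^n$ is nonempty, compact and convex, $f(\cdot,\xi)$ has a Lipschitz gradient, and $b\in[-1,1]^n$ is a *tilt*. Its stationary points solve the stochastic variational inequality
$$b\in\nabla\hat f(x)+\mathcal N_X(x).\tag{1.1}$$
Given a sample $\xi^1,\dots,\xi^N$, the SAA problem is
$$b\in\nabla\hat f^N(x)+\mathcal N_X(x),\qquad \hat f^N(x):=\frac1N\sum_{j=1}^Nf(x,\xi^j).\tag{1.2}$$
We write $X^*(b)$ and $X^N(b)$ for the solution sets of the true problem (1.1) and of (1.2).

Under light-tail conditions, Xu (2010, Theorem 2.1) strengthened the consistency results of Shapiro (2003) to
$$\operatorname{Prob}\{\mathbb D(X^N(b),X^*(b))\ge\epsilon\}\le\hat c(\epsilon)e^{-N\hat\beta(\epsilon)}.\tag{1.3}$$
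The exponent depends on an unspecified tolerance $\delta(\epsilon)$, below which errors in $\nabla\hat f$ create no solution at distance $\epsilon$ from $X^*(b)$. Xu (2010, Section 2.3) identifies this as the weakness of (1.3) and repairs it locally by assuming metric regularity. His Theorem 4.1 treats stationary points locally, under Lipschitz gradients and a nonsingularity condition.

For smooth programs such regularity is generic (Spingarn and Rockafellar, 1979). Moreover, when the gradient is $C^2$, its nearly critical values have polynomially small measure (Yomdin, 1983). One may therefore hope that, under Xu's smoothness assumptions, $\hat\beta(\epsilon)$ is at least a power of $\eta$ outside a set of tilts of measure $\eta$. We obtain two results on this question.

(a) The hope fails for every $n\ge2$, even for one fixed $C^2$ program. On a set of tilts of measure $\eta$, the true problem has a unique, nondegenerate stationary point and yet $\hat\beta(1/2)\le\exp(-c\log^2(1/\eta))$ (Theorem 2.1).

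(b) For $n=2$ and 1-Lipschitz gradients, the failure is never worse than quasi-polynomial. One can take $\delta(\epsilon)=\epsilon\exp(-C\log^9(1/\eta))$ outside a set of tilts of measure $\eta\le1/2$, with no regularity assumption (Theorem 4.1).

We do not close the gap between the powers 2 and 9, and we prove no upper bound for $n\ge3$. Like (1.3), the results concern all stationary points, not just global minimizers.

Earlier work on sampled stationary points assumes quantitative nondegeneracy (Mei *et al.*, 2018) or sharpness (Tian and Royset, 2026), or compares graphs of subdifferentials rather than solution sets (Davis and Drusvyatskiy, 2022). The closest negative result is that of Tian and Royset (2025), who obtain spurious SAA local minimizers for nonsmooth integrands because a uniform law of large numbers fails. In our example the gradients converge uniformly at rate $N^{-1/2}$, and the obstruction is the rough boundary of the range of $\nabla\hat f$.

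The recursive use of nested squares goes back to Kaufman (1979), whose map is not required to be a gradient. Our upper bound is a quantitative relative of the rigidity theorems of Hartman and Nirenberg (1959) and Korobkov (2007), and of the work of Kolář and Kristensen (2005) on planar gradient ranges. Its proof borrows linking from critical point theory (Rabinowitz, 1986) and affine renormalization from Monge–Ampère theory (Caffarelli, 1990), and it uses a maximal inequality of Strömberg (1978).

Our notation is as follows. $\|\cdot\|$ is the Euclidean or operator norm, $|E|$ is Lebesgue measure, and $B_r$ is the closed disc of radius $r$ about $0\in\mathbb R^2$. The excess is $\mathbb D(S,S')=\sup_{x\in S}d(x,S')$, and $\mathbb H$ is the Hausdorff distance. The positive constants $c,C$ depend at most on $n$ and may change between occurrences.

## 2. A Lower Bound for the SAA Problem

### 2.1. *A gradient with a finely perforated range*

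One step of the following construction refines the gradient range by an arbitrarily large factor $m$ and loses only a constant fraction of the useful area. The step needs a Hessian of size $m$, but this price is paid only once when the step is iterated.

**Lemma 2.1.** *There is $C_*>1$ such that for every $k\ge1$ there are $U_k\in C_c^\infty((-2,2)^2)$, an open set $D_k$ and a vector $d_k$ satisfying:*

(a) $\|\nabla U_k\|\le C_*$ *and* $\|\nabla^2U_k\|\le C_*^k$;

(b) $|D_k|\ge C_*^{-k}$, $\ \|d_k\|\le C_*2^{-k^2}$ *and* $D_k\cup(D_k+d_k)\subset(0,C_*)^2$;

(c) *every point of $D_k$ is the gradient of $U_k$ at a point with positive definite Hessian, while $\nabla U_k$ takes no value in $D_k+d_k$.*

**Proof.** Let $m=2^k$. Choose $a,\theta\in C_c^\infty(-2,2)$ with
$$a(s)=s\ \text{ for }|s|\le1,\qquad \theta(s)=1+\frac im\ \text{ for }\Big|s-\frac im\Big|\le\frac1{4m},\quad i=1,\dots,m.$$
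We can arrange that $|a|,|a'|,|a''|,|\theta|,|\theta'|\le C_0$ and $|\theta''|\le C_0m$, where $C_0\ge2$ is absolute. Put
$$\mu=4C_0^2,\qquad\gamma=\frac1{10\mu^2m},\qquad\rho=\frac\gamma{4\mu^2},\qquad H=[\tfrac12,3]\times[\tfrac\mu2,3\mu],$$
and define
$$u(x)=a(x_1)\theta(x_2)+\mu\rho\,\theta(4x_1)\sum_{i=1}^ma\Big(\frac{x_2-i/m}\rho\Big).$$

The $i$th term of the sum is supported in the strip $|x_1|\le1/2$, $|x_2-i/m|\le2\rho$. On this strip
$$|\partial_1u-1-i/m|\le\gamma/4,\qquad|\partial_2u|\le\mu^2/4.\tag{2.1}$$
Off the strips both partial derivatives have modulus at most $\mu/4$, so $\nabla u\notin H$. Everywhere, $\|\nabla u\|\le\mu^2/2$ and $\|\nabla^2u\|\le Cm$.

For $1\le i,j\le m$, let $R_{ij}$ be the square with centre $z_{ij}=(j/(4m),i/m)$ and side $2\rho$. These squares are disjoint, and on $R_{ij}$ the function $u$ is affine with gradient
$$v_{ij}=\big(1+i/m,\ \mu(1+j/m)\big).$$
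The points $v_{ij}$ are at least $1/m$ apart.

Take a radial $u_0\in C_c^\infty((-2,2)^2)$ with $\nabla u_0(x)=\mu x$ on $B_{3/2}$ and $\|\nabla u_0\|\le2\mu$. Let $D^0$ be the open disc of radius $1/4$ about $(1,\mu)$, and let $d^0=(0,3\mu/2)$. The triple $(u_0,D^0,d^0)$ satisfies (c), and $D^0\cup(D^0+d^0)\subset H$. Define
$$u_{l+1}(x)=u(x)+\frac{\gamma\rho}2\sum_{i,j}u_l\Big(\frac{2(x-z_{ij})}\rho\Big),\qquad D^{l+1}=\bigcup_{i,j}(v_{ij}+\gamma D^l),\qquad d^{l+1}=\gamma d^l.$$
On $R_{ij}$ we have $\nabla u_{l+1}=v_{ij}+\gamma\nabla u_l$ and $\nabla^2u_{l+1}=8\mu^2\nabla^2u_l$, with the right sides evaluated at the rescaled point. By induction, $\|\nabla u_l\|\le\mu^2$ and $\|\nabla^2u_l\|\le Cm(8\mu^2)^l$.

The window $v_{ij}+\gamma H$ is contained in $H$. Its first coordinates exceed $1+i/m$ by between $\gamma/2$ and $3\gamma$, so by (2.1) it misses the range of $\nabla u$. Both the window and $\nabla u_{l+1}(R_{ij})$ lie within $1/(10m)$ of $v_{ij}$. Hence $\nabla u_{l+1}$ takes values in the window only on $R_{ij}$. Property (c) and the inclusion in $H$ therefore pass from $l$ to $l+1$.

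Finally, $|D^l|=(m\gamma)^{2l}|D^0|$, where $m\gamma$ is absolute, and $\|d^l\|\le m^{-l}\|d^0\|$. Take $l=k$. □

### 2.2. *Spurious local minimizers*

We call a stationary point on a cube *nondegenerate* if strict complementarity holds and the Hessian is positive definite on the tangent space of the active constraints. The Jacobian of the Karush–Kuhn–Tucker system is then nonsingular.

**Theorem 2.1.** *Let $n\ge2$ and $X=[-1,1]^n$. There are $\hat f\in C^2(\mathbb R^n)$ with $\|\nabla^2\hat f\|\le1$ and an open set $\mathcal R\subset[-1,1]^n$ such that $X^*(b)$ is a single nondegenerate point for every $b\in\mathcal R$. For*
$$f(x,\xi)=\hat f(x)+\xi_1x_1+\xi_2x_2,$$
*with $\xi$ standard normal in $\mathbb R^2$ and iid sampling, the following hold.*

(i) *For every $N\ge2$,*
$$\int_{\mathcal R}\operatorname{Prob}\{\text{the SAA program has a strict local minimizer }x\text{ with }d(x,X^*(b))>\tfrac12\}\,db\ \ge\ e^{-C\sqrt{\log N}}.$$

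(ii) *For every small $\eta>0$, there is a subset of $\mathcal R$ of measure at least $\eta$ on which every exponent valid in (1.3) satisfies $\hat\beta(1/2)\le e^{-c\log^2(1/\eta)}$.*

(iii) *Let $\hat X$ be any measurable set-valued estimator computed from the $N\ge2$ sampled tilted objectives. It may know $\hat f$ and the law of $\xi$, but is not told $b$. Then*
$$\int_{[-1,1]^n}\operatorname{Prob}\{\mathbb H(\hat X,X^*(b))>\tfrac14\}\,db\ \ge\ e^{-C\sqrt{\log N}}.$$

**Proof.** Put $t_k=8^{-k-1}$. Choose a convex $w\in C^2(\mathbb R)$ with $w''\le1$, with $w'=0$ on $(-\infty,0]$ and $w'=t_0$ on $[1,\infty)$, and such that for $k\ge1$
$$w'=t_k\ \text{ on }[2^{-k},\tfrac322^{-k}],\qquad w''>0\ \text{ on }(\tfrac322^{-k},2^{1-k}).$$
For example, $w''$ can be a tent of height $14\cdot4^{-k-1}$ on the last interval. Let $z_k=(\frac542^{-k},0)$, $r_k=2^{-k-3}$ and $\lambda_k=\Theta^{-k}$, where the constant $\Theta$ is so large that $\lambda_kC_*^k/r_k\le2^{-k}$ and $2C_*\lambda_k\le t_k/4$. Define
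$$\hat f(x)=w(x_1)+\sum_{k\ge1}\lambda_kr_kU_k\Big(\frac{(x_1,x_2)-z_k}{r_k}\Big)+\frac12\sum_{i\ge3}x_i^2 .$$
The terms of the first sum have disjoint supports, on which $w''=0$, $0<x_1\le3/4$ and $|x_2|\le1/8$. Their Hessians have norm at most $2^{-k}$. Hence $\hat f\in C^2$ and $\|\nabla^2\hat f\|\le1$.

For $i\ge3$, stationarity says only that $x_i=b_i$. We may thus assume $n=2$, and multiply the sets below by $(-1,1)^{n-2}$ in general. Put
$$T_k=(t_k,0)+\lambda_kD_k,\qquad\tilde d_k=\lambda_kd_k,\qquad T_k'=T_k+\tilde d_k,\qquad\mathcal R=\bigcup_kT_k'.$$
Then $|T_k|\ge C^{-k}$ and $\|\tilde d_k\|\le2^{-k^2}$. The disc of radius $t_k/4$ about $(t_k,0)$ contains $T_k$, $T_k'$ and the values of $\nabla\hat f$ on the $k$th support. These discs are disjoint. Off the supports, $\nabla\hat f=(w'(x_1),0)$.

Let $b\in T_k'$, so that $b_2>0$ and $t_k<b_1<t_{k-1}$. By Lemma 2.1(c) there is no interior stationary point. On the boundary, $b_2>0$ forces $x_2=1$. Then $x_1$ must be the unique solution of $w'(x_1)=b_1$, and $w''(x_1)>0$ there. So $X^*(b)$ is a single nondegenerate point with $x_2=1$. For $b\in T_k$, in contrast, there is a strict local minimizer with $|x_2|\le1/8$.

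The SAA program with tilt $b$ is the true program with tilt $b-\bar\xi$, where $\bar\xi\sim\mathcal N(0,I/N)$ is the sample mean. Hence the event in (i) occurs whenever $b\in T_k'$ and $b-\bar\xi\in T_k$.

Part (i). Take $k=\lceil\sqrt{\log_2N}\rceil$, so that $\|\tilde d_k\|\le N^{-1/2}$. Cover $[0,1]^2\supset T_k$ by at most $4N$ nonoverlapping squares $S$ of side $N^{-1/2}$. If $y,y'$ lie in one square, the density of $\bar\xi$ at $\tilde d_k+y-y'$ is at least $cN$. By the Cauchy–Schwarz inequality,
$$\int_{T_k'}\operatorname{Prob}\{b-\bar\xi\in T_k\}\,db\ge cN\sum_S|T_k\cap S|^2\ge c|T_k|^2\ge e^{-C\sqrt{\log N}}.$$

Part (ii). For $b\in T_k'$, the open set $b-T_k$ contains $\tilde d_k$. Thus $\operatorname{Prob}\{b-\bar\xi\in T_k\}\ge c_be^{-N\|\tilde d_k\|^2/2}$ for some $c_b>0$, and $\hat\beta(1/2)\le4^{-k^2}$. Take the largest $k$ with $C^{-k}\ge\eta$.

Part (iii). Take $k$ as in (i). For $b\in T_k$, the sets $X^*(b)$ and $X^*(b+\tilde d_k)$ are at Hausdorff distance at least $7/8$. By Pinsker's inequality, the two laws of the data are at total variation distance at most $\sqrt N\|\tilde d_k\|/2\le1/2$. So the two error probabilities sum to at least $1/2$, as in Le Cam's two-point method. Integrate over $T_k$. □

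## 3. Gradient Ranges in the Plane

We now show that the boundary of a planar gradient range cannot be much rougher than in Lemma 2.1. If the values omitted by a gradient are dense, the function is nearly affine along long segments. Such segments cannot keep lengthening at every scale, and where they stop, the range contains an ellipse.

### 3.1. *Free tilts and flat segments*

In this subsection $f$ is a continuous function on $B_R$ and $g_y(x):=f(x)-y^Tx$. All paths lie in $B_R$, and $\partial\alpha$ denotes the endpoints of a path $\alpha$.

**Definition 3.1.** A tilt $p$ is *free* if both $g=g_p$ and $g=-g_p$ have the following properties.

(F1) Every $z\in B_R$ is joined to $\partial B_R$ by a path on which $g\le g(z)$.

(F2) If two paths satisfy $\max_\alpha g<\min_{\partial\beta}g$ and $\max_{\partial\alpha}g<\min_\beta g$, then their intersection number is even.

**Assumption 3.1.** We have $f(0)=0$ and $|f|\le1$ on $[-e_1,e_1]\cup[-e_2,e_2]$, where $e_1,e_2$ are the coordinate vectors. Every $y\in B_R$ is within $R^{-2}$ of a free tilt.

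Under this assumption, for every $y\in B_R$, the functions $\pm g_y$ satisfy (F1) with an additive error $2/R$. They satisfy (F2) whenever both inequalities hold with a margin greater than $2/R$. The assumption is preserved by coordinate reflections and by $f\mapsto-f$.

The first lemma extends a lower bound from a segment to the plane.

**Lemma 3.1.** *Let $4\le\nu\le M$ and $L\ge1$, and let Assumption 3.1 hold with $R\ge R(L,M)$. Let $e$ be a unit vector and $I=[-s_-e,s_+e]$ with $0<s_\pm\le L$. Suppose that $\|y_0\|\le M$, that $g_{y_0}\ge-M$ on $I$, and that $g_{y_0}\ge\nu$ on $\partial I$. Then there are $z\in I$ and $y_1,y_2\in B_{5M+7}$ such that $(y_2-y_1)^Te\ge\tau(L,M)>0$ and:*

(i) *on every path from $0$ along which $g_{y_1}\le\nu/2$, we have $g_{y_1}\ge-M-1$;*

(ii) *for $i=1,2$, on every path from $z$ along which $g_{y_i}\le g_{y_i}(z)+1$, we have $g_{y_i}\ge g_{y_i}(z)-0.01$.*

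**Proof.** For $t\in[\nu/2,\nu]$, let $I_t$ be the closure of the component of $0$ in $I\cap\{g_{y_0}<t\}$. The function $m(t)=\min_{I_t}g_{y_0}\in[-M,0]$ is nonincreasing. Divide $[\nu/2,\nu]$ into $\lceil1000M\rceil$ equal intervals, of length $4\theta\le0.001$. One of them, $[t,t+4\theta]$, satisfies $m(t)-m'\le0.001$, where $m'=m(t+4\theta)$. Let $z$ minimize $g_{y_0}$ on $I_t$, and put $\beta=I_{t+4\theta}$.

Fix $\zeta\in\{0,\theta/L\}$. Consider $y=y_0+\zeta e+se^\perp$, where $e^\perp$ is a unit normal to $e$ and $|s|\le S:=4M+6$. On $I$ we have $|g_y-g_{y_0}|\le\theta$. Hence
$$g_y\ge t+3\theta\ \text{ on }\partial\beta,\qquad g_y\ge m'-\theta\ \text{ on }\beta.$$
An *escape* for $s$ is a path from $0$ along which $g_y\le t+2\theta$ and at whose end $g_y\le m'-2\theta$. We claim that some $s$ has no escape.

An escape avoids $\partial\beta$ and ends off $\beta$. Lift it, from a fixed lift of $0$, to the double cover of the plane branched at $\partial\beta$. It ends on one of the two sheets over $\mathbb R^2\setminus\beta$.

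Choose $v\in\{\pm e_1,\pm e_2\}$ with $v^Te^\perp\ge1/2$. For $s=S$ we have $y^Tv\ge M+2$, so $[0,v]$ is an escape. Likewise $[0,-v]$ is an escape for $s=-S$, and it ends on the other sheet. If every $s$ had an escape, connectedness of $[-S,S]$ would give two values of $s$ within $R^{-2}$ of each other with escapes ending on different sheets. Joined at $0$, these escapes form a path $\alpha$ whose intersection number with $\beta$ is odd. For either tilt, both inequalities of (F2) hold with margin $\theta-1/R>2/R$. This contradiction proves the claim.

Let $y_1,y_2$ be tilts without escapes for $\zeta=0$ and $\zeta=\theta/L$. Part (i) is immediate. For (ii), precede the given path by $[0,z]$, on which $g_{y_i}\le t+\theta$. Since $g_{y_i}(z)+1\le\theta+1\le t$, the absence of escapes gives
$$g_{y_i}>m'-2\theta\ge g_{y_i}(z)-0.001-3\theta$$
along the path. □

Call $y$ a *$\sigma$-support at $z$* if $g_y\ge g_y(z)-\sigma$ on every path from $z$ along which $g_y\le g_y(z)+1/2$.

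**Lemma 3.2.** *Let Assumption 3.1 hold with $R\ge600$, and let $0.01\le\sigma\le0.05$. Let $y_1,\dots,y_j\in B_{R-1}$ be $\sigma$-supports at $z$, where $j\le3$. For every unit vector $e$ and $T\ge1$, there is a path from $z$ that ends on $\partial B_R$ or on the line $e^T(x-z)=T$, and along which*
$$-\sigma\le g_{y_i}(x)-g_{y_i}(z)\le4\sigma,\qquad|(y_i-y_l)^T(x-z)|\le5\sigma,\qquad|e^T(x-z)|\le4T\tag{3.1}$$
*for all $i,l\le j$.*

**Proof.** Put $\phi_i=g_{y_i}-g_{y_i}(z)$. Applied to the tilt $(\sum_iy_i+\sigma e/T)/j$, (F1) gives a path from $z$ to $\partial B_R$ on which
$$\sum_i\phi_i-\frac\sigma Te^T(x-z)\le\frac6R\le\sigma.$$
Stop the path if $e^T(x-z)$ reaches $T$. Then $\sum_i\phi_i\le2\sigma$ on it. As long as all $\phi_i\le1/2$, all are at least $-\sigma$, so all are at most $4\sigma<1/2$. By continuity this holds along the whole path. The second inequality in (3.1) follows by subtraction, and the third from the display. □

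**Proposition 3.1.** *There is an absolute constant $A_0\ge1$ with the following property. For every $L\ge1$ there is $R$ such that Assumption 3.1 implies:*

(i) $|f|\le4$ *on* $B_{1/20}$;

(ii) *there are a unit vector $e$ and $y\in B_{A_0}$ with $|g_y|\le A_0$ on $[-Le,Le]$.*

**Proof.** Part (i). Otherwise, let $z\in B_{1/20}$ be a point nearest to $0$ with $|f(z)|=4$. By symmetry we may assume that $f(z)=4$ and that $z$ lies in the open first quadrant. Take $y=(10,10)$ and the polygonal paths $\alpha:e_1\to0\to e_2$ and $\beta:z\to0\to-e_1$, which cross once. Then
$$\max_\alpha g_y\le1<3\le\min_{\partial\beta}g_y,\qquad\max_{\partial\alpha}g_y\le-9<-5\le\min_\beta g_y,$$
contradicting (F2).

Part (ii). Suppose that the conclusion fails. We apply Lemma 3.1 on two different segments.

For $r\ge1$, put
$$t(r)=\frac{f(re_1)-f(-re_1)}{2r},\qquad\omega(r)=\max_{|s|\le r}|f(se_1)-t(r)s|.$$
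Then $\omega(1)\le2$ and $|t(r)|\le\omega(r)+1$. Since (ii) fails, $\omega(r)=48$ for some $r<L$. The function $\psi(s)=f(se_1)-t(r)s$ has equal values at $\pm r$.

If $|\psi(r)|\ge16$, we may assume that $\psi(\pm r)\ge16$. Otherwise we may assume that $\psi(s_0)=48$ for some $s_0\in(0,r)$, and then $\psi(s)-32s/r$ is at least $16$ at $-r$ and at $s_0$. In both cases Lemma 3.1 applies with $\nu=16$ and $M=81$. It gives $z,y_1,y_2$. Let $e$ be a unit vector orthogonal to $y_2-y_1$.

If $g_{y_1}\le8$ on $[-Le,Le]$, then Lemma 3.1(i) gives $g_{y_1}\ge-82$ there, and (ii) holds. So, after changing the sign of $e$ if necessary, there is a first $s_+\in(0,L]$ with $g_{y_1}(s_+e)=8$. Let $s_-$ be the first $s\in(0,22L]$ with $g_{y_1}(-se)=8$, or $22L$ if there is none. Then $g_{y_1}\ge-82$ on $I=[-s_-e,s_+e]$. For $y_0=y_1+4e/L$, we have $g_{y_0}\ge-86$ on $I$ and $g_{y_0}\ge4$ on $\partial I$. Lemma 3.1 now gives $z',y_3,y_4$.

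The numbers $\|y_2-y_1\|$ and $(y_4-y_3)^Te$ have positive lower bounds depending only on $L$, and the four tilts have absolutely bounded norms. Hence the strips
$$\Pi=\{|(y_2-y_1)^T(x-z)|\le1\},\qquad\Pi'=\{|(y_4-y_3)^T(x-z')|\le1\}$$
meet in a parallelogram contained in some $B_{C(L)}$.

Apply Lemma 3.2 at $z$ to $y_1,y_2$, with $\sigma=0.01$, in both directions $\pm e$. Take $T$ large in terms of $L$, and then $R$ larger still. By (3.1), neither path reaches $\partial B_R$, so together they form a path in $\Pi$ that crosses $\Pi'$. In the same way $y_3,y_4$ give a path through $z'$ in $\Pi'$ that crosses $\Pi$. These two paths meet at a point $z''\in B_{C(L)}$.

By (3.1) and Lemma 3.1(ii), all four tilts are $0.05$-supports at $z''$. One of $y_3,y_4$, call it $y'$, satisfies $|(y'-y_1)^Te|\ge(y_4-y_3)^Te/2$. Apply Lemma 3.2 at $z''$ to $y_1,y_2,y'$. The middle inequalities of (3.1) confine the resulting path to a disc whose radius depends only on $L$. For large $T$ and $R$ it therefore cannot end where the lemma says it does. □

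### 3.2. *Ellipses in the range*

For the rest of this section, $f:\mathbb R^2\to\mathbb R$ has a 1-Lipschitz gradient $G$. Put $Q=[0,1]^2$ and $Z=G(Q)$. For dyadic $\ell\le1$, let $\Sigma_\ell$ be the union of the boundaries of the dyadic subsquares of $Q$ of side $\ell$.

**Proposition 3.2.** *There are absolute constants $W_0,C_1,C_2$ with the following property. Let $W\ge W_0$, $\Lambda=e^W$, $0<s\le\Lambda^{-2}$ and $s'=se^{-C_1W^2}$. Suppose that $d(b,Z)\le s'$ and*
$$d(b,G(\Sigma_\ell))\ge\ell/\Lambda\quad\text{for }\ell=1\text{ and all dyadic }\ell\in[s',s].\tag{3.2}$$
*Then there are a point $q$ and a solid ellipse $P$, centred at $0$ and with axis ratio at most $2\Lambda^2$, such that*
$$q+P\subset Z,\qquad b\in q+C_2WP,\qquad B_{4s'}\subset P\subset B_{s/\Lambda}.$$

**Proof.** Put $A=100A_0^2$ and $L=4A$, and take $R$ from Proposition 3.1. These constants are absolute, and $W_0$ will be large compared with them. Choose $x_0\in Q$ such that $q_0=G(x_0)$ satisfies $\|q_0-b\|\le s'$. Let
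$$K=\lceil5W^2\rceil,\qquad h_k=A^k(\Lambda^3s')^2,$$
and fix $C_1$ so that $\sqrt{h_K}\le s\Lambda^{-2}$.

For $k\le K$ we construct slopes $q_k$ and increasing compact sets $S_k$, symmetric and star-shaped about $0$, such that
$$B_{\sqrt{h_k}}\subset S_k\subset B_{\Lambda^2\sqrt{h_k}},\qquad\|q_k-q_0\|\le\tfrac12\sqrt{h_k},\tag{3.3}$$
$$|f(x_0+v)-f(x_0)-q_k^Tv|\le h_k\quad\text{for }v\in S_k.\tag{3.4}$$
On $B_{\sqrt{h_k}}$, (3.4) follows from (3.3) and the Lipschitz bound. We start with $S_0=B_{\sqrt{h_0}}$.

*Step 1: normalization.* Choose a $2\times2$ matrix $V_k$ with columns in $S_k$ and largest $|\det V_k|$. By Cramer's rule, $S_k\subset V_k[-1,1]^2$. Put
$$\kappa_k=\frac{h_k}{|\det V_k|}\in[\Lambda^{-4},1],\qquad P_k=h_kV_k^{-T}B_1.$$
By (3.3), the semiaxes of $P_k$ lie between $\Lambda^{-2}\sqrt{h_k/2}$ and $\sqrt{2h_k}$. In two dimensions, $P_k$ is the rotation of $\kappa_kV_kB_1$ through a right angle. Since $V_jB_1\subset2V_kB_1$ for $j\le k$, we obtain
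$$P_j\subset2\min\big\{\kappa_j/\kappa_k,\ \Lambda^210^{-(k-j)}\big\}P_k\qquad(j\le k).\tag{3.5}$$
The function
$$f_k(t)=\big(f(x_0+V_kt)-f(x_0)-q_k^TV_kt\big)/h_k$$
satisfies the first sentence of Assumption 3.1. A tilt $p$ of $f_k$ corresponds to the tilt $\tilde p=q_k+h_kV_k^{-T}p$ of $f$.

*Step 2: if $\|p\|\le R+1$ and $\tilde p\notin Z$, then $p$ is free for $f_k$.* Let $g=\pm(f-\tilde p^Tx)$, which has no critical point in $Q$. We have $\|\tilde p-b\|\le Cs$. By (3.2) with $\ell=1$, $\|\nabla g\|\ge1/(3\Lambda)$ on the collar of points within $1/(3\Lambda)$ of $\partial Q$. A gradient trajectory that crosses the collar therefore changes $g$ by at least $1/(9\Lambda^2)$.

The ellipse $\Omega=x_0+V_kB_R$ lies within $2Rs$ of $x_0$, and $d(x_0,\partial Q)\ge1/\Lambda-s'$. So $\Omega$ lies in $Q$, outside the collar. The oscillation of $g$ on $\Omega$ is at most $Cs^2<1/(9\Lambda^2)$.

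The descending gradient flow leaves $\Omega$, which proves (F1). For paths in $\Omega$ as in (F2), choose levels $\max_{\partial\alpha}g<l_1<l_2<\min_\beta g$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to $0$ below $l_1$ and to $1$ above $l_2$. Move $\alpha$ by the flow of $-\chi(g)\nabla g/\|\nabla g\|^2$ for a time equal to the oscillation of $g$ on $\Omega$. This flow cannot cross the collar, so it is well defined. It fixes $\partial\alpha$, never carries $\alpha$ through $\partial\beta$, and ends with $\alpha$ disjoint from $\beta$. Homotopy invariance of the intersection number gives (F2).

*Step 3: the induction.* Call $k$ *full* if $q+R^{-2}P_k\subset Z$ for some $q\in q_k+RP_k$. In this case put $q_{k+1}=q_k$ and $S_{k+1}=S_k\cup B_{\sqrt{h_{k+1}}}$.

If $k$ is not full, then $f_k$ satisfies Assumption 3.1 by Step 2. Let $x\in x_0+V_kB_{1/40}$. By Proposition 3.1(i), $f$ is within $4h_k$ of an affine function with gradient $q_k$ on a disc of radius $c\sqrt{h_k}$ about $x$. As $G$ is 1-Lipschitz, $\|G(x)-q_k\|\le C\sqrt{h_k}$, and so $\|G(x)-b\|\le C_3\sqrt{h_k}$.

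Take a dyadic $\ell\in(C_3\Lambda\sqrt{h_k},2C_3\Lambda\sqrt{h_k}]\subset[s',s]$. By (3.2), the ellipse $x_0+V_kB_{1/40}$ misses $\Sigma_\ell$, so it lies in a square of side $\ell$. Hence
$$\|V_k\|\le C\Lambda\sqrt{h_k}.\tag{3.6}$$
With $e,y$ from Proposition 3.1(ii), put
$$q_{k+1}=q_k+h_kV_k^{-T}y,\qquad S_{k+1}=S_k\cup V_k[-Le,Le]\cup B_{\sqrt{h_{k+1}}}.$$
Then (3.3) for $k+1$ follows from (3.6) and from $\|q_{k+1}-q_k\|\le A_0\sqrt{2h_k}$. The error in (3.4) is at most $(1+\sqrt2A_0)h_k$ on $S_k$ and at most $A_0h_k$ on the new segment. Both are below $h_{k+1}$. Also $|\det V_{k+1}|\ge L|\det V_k|/2$.

We conclude that $q_{k+1}-q_k\in A_0P_k$ and $\kappa_{k+1}\le A\kappa_k$ at every step, and that $\kappa_{k+1}\le\kappa_k/2$ when $k$ is not full.

*Step 4: choice of scale.* The maximum of $\kappa_je^{j/W}$ over $0\le j\le K$ is not attained at $0$, because $\kappa_Ke^{K/W}>1$. Let it be attained at $k+1$. Then $\kappa_{k+1}\ge e^{-1/W}\kappa_k>\kappa_k/2$, so $k$ is full. Moreover, $\kappa_j\le e^2A\kappa_k$ whenever $0\le k-j\le W$.

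Use the first bound in (3.5) for these $j$ and the second for smaller $j$. Since $b-q_0\in P_0$, this gives
$$b-q_k\in P_0+A_0\sum_{j<k}P_j\subset CWP_k.$$
Take $P=R^{-2}P_k$ and the point $q$ given by fullness. □

### 3.3. *The boundary of the range*

We use the following theorem of Strömberg (1978). Let $M_J$ be the maximal averaging operator over all rectangles in the plane that have a side in one of $J\ge2$ equally spaced directions. Then $\|M_J\|_{L^2\to L^2}\le C\log J$.

**Theorem 3.1.** *Let $Z$ be the image of the unit square under a 1-Lipschitz gradient map of $\mathbb R^2$. Then, for $0<\delta\le1$,*
$$|\{b:d(b,\partial Z)\le\delta\}|\le C\exp\big(-c(\log(1/\delta))^{1/9}\big).$$

**Proof.** Write $E(\delta)$ for this set, and note that $|E(1)|\le C$. Take $W,\Lambda,s,s'$ as in Proposition 3.2, and suppose that $|E(s')|\ge e^{-W/2}$.

The set $\Sigma_\ell$ is covered by $C\Lambda/\ell^2$ discs of radius $\ell/\Lambda$. So the points that violate (3.2) have measure at most $CW^2/\Lambda\le|E(s')|/2$.

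For any other $b\in E(s')$, take $q$ and $P$ from Proposition 3.2. Every point of $q+P/2$ is at least $2s'$ from $\partial Z$ and at most $s/2$ from $b$. Hence
$$q+P/2\subset Y:=E(s)\setminus E(s').$$
The ellipse $q+C_2WP$ contains $b$. It lies in a rectangle of comparable area with a side in one of $J=\lceil\Lambda^2\rceil$ equally spaced directions. Thus $M_J\mathbf 1_Y(b)\ge cW^{-2}$. Strömberg's theorem and Chebyshev's inequality give $|E(s')|\le CW^6|Y|$, and therefore
$$|E(s')|\le(1-cW^{-6})|E(s)|.$$

Start from $s=\Lambda^{-2}$ and repeatedly replace $s$ by $s'$. After at most $CW^7$ repetitions the measure is below $e^{-W/2}$. So $|E(e^{-CW^9})|\le e^{-W/2}$ for every $W\ge W_0$, which is the assertion. □

**Remark 3.1.** The gradient hypothesis is essential, as a finite version of Kaufman's construction shows. Nest $K$ generations of squares, four in each parent, with sides $2^{-k}(1-k/(2K))$ and gaps of order $2^{-k}/K$. Map the boundary of each square to the centre of the corresponding dyadic subsquare of a square of side $c/K$, and interpolate along segments in the gaps. This gives a 1-Lipschitz map whose range is a finite union of segments. The $2^{-K}$-neighbourhood of that range has area at least $c^2/K^2$.

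## 4. Application to Stochastic Programs in Two Variables

We return to (1.1) and (1.2), and put $\Delta_N=\sup_{x\in X}\|\nabla\hat f^N(x)-\nabla\hat f(x)\|$. The constraint is absorbed into a Moreau envelope, which is also the tool used by Davis and Drusvyatskiy (2022).

**Theorem 4.1.** *Let $X\subset[-1,1]^2$ be nonempty, compact and convex. Suppose that every $f(\cdot,\xi)$ has a 1-Lipschitz gradient on $\mathbb R^2$, and that $\nabla\hat f=\mathbb E[\nabla_xf(\cdot,\xi)]$.*

(i) *For $0<\delta\le\epsilon\le1$ there is a deterministic set $\mathcal E$ with $|\mathcal E|\le C\exp(-c(\log(\epsilon/\delta))^{1/9})$ such that, for every $b\in[-1,1]^2\setminus\mathcal E$, every $N$ and every sampling scheme,*
$$\operatorname{Prob}\{\mathbb D(X^N(b),X^*(b))\ge\epsilon\}\le\operatorname{Prob}\{\Delta_N>\delta\}.$$

(ii) *Suppose also that the sampling is iid and that $\mathbb E\exp(t[\partial_if(x,\xi)-\partial_i\hat f(x)])\le e^{t^2/2}$ for all $t\in\mathbb R$, $x\in X$ and $i=1,2$. Then*
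$$\int_{[-1,1]^2}\operatorname{Prob}\{\mathbb H(X^N(b),X^*(b))\ge N^{-1/4}\}\,db\le C\exp\big(-c(\log N)^{1/9}\big).$$

**Proof.** Part (i). The function $x\mapsto\hat f(x)+\|x-z\|^2$ is 1-strongly convex, so its minimizer $x(z)$ on $X$ is unique and 2-Lipschitz in $z$. The optimal value has the 6-Lipschitz gradient $G(z)=2(z-x(z))$. The optimality condition gives
$$G(z)=b\iff z-b/2\in X^*(b).$$

Cover $[-2,2]^2$ by at most $C\epsilon^{-2}$ closed squares $Q$ of side $\epsilon/3$. Let $\mathcal E$ be the set of $b$ such that $0<d(b,G(Q))\le\delta$ for one of these squares. Theorem 3.1, rescaled to each square and summed, gives the bound on $|\mathcal E|$.

Let $b\notin\mathcal E$, $\Delta_N\le\delta$ and $x\in X^N(b)$. Then $x\in X^*(b')$ for some $b'$ with $\|b'-b\|\le\delta$. The point $z=x+b'/2$ lies in one of the squares $Q$, and $G(z)=b'$. Since $b\notin\mathcal E$, there is $z'\in Q$ with $G(z')=b$. Then $x'=z'-b/2$ belongs to $X^*(b)$, and
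$$\|x-x'\|\le\sqrt2\,\epsilon/3+\delta/2<\epsilon.$$

Part (ii). Take $\epsilon=N^{-1/4}$ and $\delta=N^{-1/3}$. Chernoff's bound on a $\delta/8$-net of $X$ gives
$$\operatorname{Prob}\{\Delta_N>\delta\}\le C\delta^{-2}e^{-cN\delta^2}.$$
Fix a sample with $\Delta_N\le\delta$. The deterministic argument of (i) applies also with $\hat f$ and $\hat f^N$ interchanged. So the tilts with $\mathbb H(X^N(b),X^*(b))\ge\epsilon$ have measure at most $C\exp(-c(\log N)^{1/9})$. Fubini's theorem completes the proof. □

For $n=2$, the example of Theorem 2.1 satisfies the hypotheses of Theorem 4.1(ii). The two theorems therefore combine as follows.

**Corollary 4.1.** *Let $b$ be uniform on $[-1,1]^2$ and independent of the sample. Let $N(\eta)$ be the least sample size from which on*
$$\operatorname{Prob}\{\mathbb D(X^N(b),X^*(b))\ge1/2\}\le\eta$$
*holds for all programs satisfying the hypotheses of Theorem 4.1(ii). Then, for all small $\eta>0$,*
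$$\exp\big(c\log^2(1/\eta)\big)\le N(\eta)\le\exp\big(C\log^9(1/\eta)\big).$$
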